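\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}\def\N{\mathbb{N}}\def\G{\mathbb{G}}\def\B{\mathbb{B}}\def\E{\mathbb{E}}
\def\cX{\mathcal{X}}\def\cZ{\mathcal{Z}}\def\cD{\mathcal{D}}\def\cV{\mathcal{V}}
\def\cS{\mathcal{S}}\def\cA{\mathcal{A}}\def\cT{\mathcal{T}}
\def\Ds{\mathcal{D}_s}\def\Dt{\mathcal{D}_t}
\def\proj{\mathrm{Proj}}\def\cor{\mathrm{Cor}}

\title{Beyond Identifiability: How Much Margin Does\\ Learning under Distribution Shift Require?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharjee, Rittler and Chaudhuri show that a classifier can be carried from a source to a target distribution without target labels, provided that the data rule out every incorrect feature map. Their guarantees assume that a correct map keeps the classes a positive distance apart. We prove that without this margin, identifiability does not imply learnability. No learner is consistent, even for projections of the plane onto a line, with noiseless labels and a known target marginal. We then determine how far the margin can be relaxed. Any prescribed rate of decay for the mass near the class boundary suffices, for every compact feature class and with no bound on its distance dimension. For a linear class with infinitely many kernels, a family of rates suffices if and only if one rate eventually dominates them all. With no margin condition, a linear class is learnable exactly when its set of kernels is finite, and learnable over sources with densities exactly when that set is closed. When the set is uncountable, no Borel rule recovers the target labels even from an infinite source sample.
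\end{abstract}

\section{Introduction}

Many guarantees for distribution shift are proved in two steps. One first shows that the training distribution determines a representation under which source and target agree. One then argues that a large sample will reveal this representation. The first step is usually regarded as the substantial one.

Bhattacharjee, Rittler and Chaudhuri \cite{BRC}, henceforth BRC, carry out this program nonparametrically. Their Statistical IRM Assumption, modeled on Invariant Risk Minimization \cite{IRM}, says that some map in a known class $\Phi$ preserves the source task, brings the target near the source, and matches their labels. If every map that preserves the source has the other two properties, then source data suffice for learning the target (their Theorem 3). A weaker condition suffices given unlabeled target data (their Theorem 5). Their hardness results concern cases in which the data cannot distinguish a correct map from an incorrect one. Together these results suggest that the target is learnable whenever a correct map is identifiable.

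Both guarantees, however, have two more hypotheses. The class $\Phi$ must have finite \emph{distance dimension}, a VC-type parameter, and the correct map must leave a positive \emph{margin} between the classes in feature space. BRC observe that margins are unnecessary once target labels are available. Since nearest neighbors is consistent in Euclidean space without any margin, one might expect the same when they are not.

We show that the distance dimension can be removed, but the margin cannot. Suppose that $\Phi$ consists of the linear maps $\R^2\to\R$, that some map preserves the Bayes risk of the source, and that every such map labels the target correctly. Then every learner still fails on some fixed problem, at arbitrarily large sample sizes. A learner that meets the guarantee of BRC can even be driven to target error approaching $1$ (Theorem \ref{thm:main}).

We next ask how much of the margin is needed. It is enough that the source mass near the class boundary decay at a rate named in advance, however slow (Theorem \ref{thm:soft}), and no weaker condition on this decay is enough (Theorem \ref{thm:rates}). Finally, we characterize the linear classes that need no margin at all (Theorems \ref{thm:classes} and \ref{thm:borel}).

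\subsection{An Illustrative Example}

Consider a source and target in the plane for which the coordinate projections $\phi_x$ and $\phi_y$ label the target in opposite ways. Suppose that all directions far from these two mix the source classes, and so are easily discarded. We add two features to the source.

The first is a positive rectangle directly above a negative one. This disqualifies $\phi_x$ and all nearby directions. Now cut both rectangles into thin columns, and in each column keep only the top or the bottom piece, at random. Then $\phi_x$ separates the classes again, but $n$ samples cannot detect the change if there are many more than $n^2$ columns.

The second is a pair of oppositely labeled atoms at the same height. This disqualifies $\phi_y$ and no other direction. Slight tilts of $\phi_y$ separate the classes with a small positive margin.

While the rectangles are whole, only tilts of $\phi_y$ preserve the source, and a consistent learner must eventually follow them. Once it does, we cut the rectangles into columns. We also add, with tiny mass, a new pair of rectangles and some points that disqualify all but much slighter tilts. Then we wait for the learner again, and repeat. In the limit every rectangle has been cut and every tilt has been disqualified. Only $\phi_x$ preserves the source, yet the learner predicts against it infinitely often.

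\subsection{Hardness Beyond Identifiability}

The lower bounds of BRC exhibit two problems with the same observable distribution and different target labels. In our setting no such pair exists. Drawing a hard problem at random does not help either: by Doob's theorem \cite{Doob}, an identifiable measurable quantity can be estimated consistently for almost every draw from any prior. Our hard problem must therefore be built against the learner. The main geometric task is to disqualify a continuum of maps while sparing a prescribed set of them, and while keeping the classes far apart in the original space (Lemma \ref{lem:screen}).

\section{Related Work}

The closest work is \cite{BRC}, whose setting we adopt. Other hardness results for domain adaptation rest on indistinguishable problems \cite{BLLP}, or bound the worst-case sample size over problems that vary with that size \cite{BU}. Invariant Risk Minimization can fail with too few environments \cite{RRR} and can be fragile under sampling \cite{KTSS}. Kostin et al.\ \cite{Kostin} bound the number of target labels needed to choose among source-trained models. In contrast, our lower bounds defeat every learner on a fixed problem whose source determines the answer.

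Preserving the Bayes risk is akin to a conditional independence statement. Conditional independence has no nontrivial test with uniform level \cite{SP}. Building on the topological approach of Dembo and Peres \cite{DP}, Boeken et al.\ \cite{Boeken} rule out consistent finite-precision tests, and Sutherland \cite{Suth} gives a negative result for tests with pointwise level. These results do not imply ours. Our learner is promised that some map works and need only \emph{select} one. For a finite class this is always possible, however hard each map is to test. Selection among linear maps is also studied as sufficient dimension reduction, where consistency is known under continuity assumptions \cite{FBJ}.

We borrow several ideas. Hiding structure in a fine random labeling comes from the slow-rate theorems of \cite{Dev,ADG}. Waiting for a learner to commit and then altering the problem goes back to Gold \cite{Gold}, and is used for densities in \cite{DL}. The last step in the proof of Theorem \ref{thm:borel} is a classical argument for Borel inseparability \cite{Kechris}. Our soft margin is a relative of probabilistic Lipschitzness \cite{UB}, measured by deleting points as in \cite{GKK}.

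\section{Preliminaries}

Let $\cX$ and $\cZ$ be compact metric spaces, and let the labels be $+$ and $-$. The source $\Ds$ and target $\Dt$ have marginals $\mu_s,\mu_t$ and Bayes risks $R_s^*,R_t^*$. We write $R(h,\cD)$ for the risk of $h$ on $\cD$, $g_t$ for the Bayes classifier of the target, and $T$ for the support of $\mu_t$.

As in \cite{BRC}, both distributions are always \textbf{separated in $\cX$}. For the source, this means that its support is the union of disjoint nonempty compact sets $C_+,C_-$, and that for some $\Delta>0$ the label $y$ has conditional probability at least $(1+\Delta)/2$ throughout $C_y$. We write $\nu_y$ for the restriction of $\mu_s$ to $C_y$. BRC also impose a regularity condition on measures, whose typical example is a distribution with a density. We do not impose it, and Theorem \ref{thm:classes} determines the effect of assuming a density.

\subsection{Problem Statement and Goal}

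A \textbf{learner} is a sequence of Borel functions $L_n(S,x)\in[0,1]$, giving the probability of predicting $+$ at $x$ after seeing $S\sim\Ds^n$. It may depend on $\Phi$. It is \textbf{consistent} on $(\Ds,\Dt)$ if $\E\,R(L_n(S),\Dt)\to R_t^*$. A family of pairs is \textbf{learnable} if one learner is consistent on all of them. No uniform rate is required.

In each of our lower bounds, $\mu_t$ is fixed before the learner is chosen. A learner can then simulate unlabeled target data, so the bounds hold with any amount of such data.

\subsection{Feature Maps}

The class $\Phi$ is a nonempty set of continuous maps $\cX\to\cZ$, compact in the supremum metric. We put $d_\phi(x,x')=d_\cZ(\phi(x),\phi(x'))$, and extend this to sets by taking infima.

Our lower bounds concern linear maps. Let $1\le K<D$, and let $\G$ be the set of $(D-K)$-dimensional subspaces of $\R^D$. For $U\in\G$, let $P_U$ be the orthogonal projection with \emph{kernel} $U$. The metric $\|P_U-P_{U'}\|$ makes $\G$ compact.

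\begin{definition}
Let $\cX$ be the unit ball of $\R^D$ and let $\Phi$ consist of linear maps to $\R^K$. Its \textbf{kernel set} $\cV\subseteq\G$ consists of the kernels of those members that are nonzero multiples of a matrix with orthonormal rows. We call $\Phi$ a \textbf{linear class} if the kernel of each member contains an element of $\cV$.
\end{definition}

\begin{example}
Both examples of \cite{BRC} are linear classes. For the coordinate projections $\cor_{D,K}$, the set $\cV$ is finite. For $\proj_{D,K}$, the matrices with entries in $[-1,1]$, we have $\cV=\G$.
\end{example}

\begin{example}\label{ex:ball}
For $w_0\ne0$, the maps $x\mapsto\langle w,x\rangle$ with $|w-w_0|\le|w_0|$ form a linear class. It is compact and convex. Its kernel set consists of the hyperplanes that do not contain $w_0$, and is not closed.
\end{example}

\subsection{Margin Conditions}

A map $\phi$ \textbf{has a margin} if $\rho^\phi:=d_\phi(C_+,C_-)>0$. These are the source-preserving maps of BRC, and they form the set $\cS(\Phi)$. We call $\phi$ \textbf{risk-preserving} if the Bayes risk of $(\phi(X),Y)$ under $\Ds$ equals $R_s^*$. To interpolate between these notions, we measure the mass that must be deleted to create a margin.

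\begin{definition}
The \textbf{margin profile} of $\phi$ is the nonincreasing sequence
\[
b_j(\phi)=1-\sup\big\{\mu_s(E_+)+\mu_s(E_-):\ E_y\subseteq C_y\text{ closed},\ d_\phi(E_+,E_-)\ge1/j\big\},\qquad j\ge1.
\]
A \textbf{rate} is a nonincreasing sequence $\omega$ with limit $0$. We say that $\phi$ has \textbf{soft margin} $\omega$ if $b_j(\phi)\le\omega_j$ for all large $j$. The set of such maps is $\cS_\omega(\Phi)$.
\end{definition}

\begin{lemma}\label{lem:profile}
The following are equivalent: $\phi$ is risk-preserving; the images of $\nu_+$ and $\nu_-$ under $\phi$ are mutually singular; $b_j(\phi)\to0$. Moreover, $\phi$ has a margin if and only if $b_j(\phi)=0$ for some $j$.
\end{lemma}

Thus $\cS_0(\Phi)=\cS(\Phi)$, and the risk-preserving maps are those with some soft margin. All proofs appear in the Appendix.

\section{The Statistical IRM Assumption Without a Margin}

Fix $\Lambda>2$ and put $\beta^\phi=\max_{x\in T}d_\phi(x,C_+\cup C_-)$. In \cite{BRC}, a map with a margin \emph{contracts} if $\Lambda\beta^\phi<\rho^\phi$. It \emph{Bayes-unifies} if source and target points at $d_\phi$-distance below $\rho^\phi/2$ have the same Bayes label. The maps with all three properties form $\Phi^*$. The source-only theorem of BRC assumes that
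\begin{equation}\label{eq:BRC}
\Phi^*=\cS(\Phi)\ne\emptyset .
\end{equation}
Their theorem on unlabeled data assumes only that $\Phi^*$ is nonempty and contains every contracting map, which follows from \eqref{eq:BRC}.

Contraction and unification are stated in terms of $\rho^\phi$, but their purpose can be stated without it.

\begin{definition}
A map $\phi$ \textbf{transfers} if $d_\phi(x,C_{g_t(x)})<d_\phi(x,C_{-g_t(x)})$ for every $x\in T$. A pair $(\Ds,\Dt)$ is \textbf{identifiable} if some map in $\Phi$ is risk-preserving, and every such map transfers.
\end{definition}

By the triangle inequality, a contracting map Bayes-unifies exactly when it transfers. In an identifiable pair, $\Ds$ determines $g_t$ on $T$: take any risk-preserving map and predict the nearer class. The question is whether samples from $\Ds$ can do the same.

\section{Direct Generalization Can Fail}

Our main lower bound answers this question in the negative, for every linear class with infinitely many kernels.

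\begin{theorem}\label{thm:main}
Let $\Phi$ be a linear class with $\cV$ infinite. There is a target marginal $\mu_t$, uniform on two balls, such that for every learner $L$ some identifiable pair with this marginal has $R_s^*=R_t^*=0$ and
\[
\limsup_{n\to\infty}\ \E\,R(L_n(S),\Dt)\ge\tfrac12 .
\]
If $L$ is consistent on all identifiable pairs that satisfy \eqref{eq:BRC}, then $\frac12$ can be replaced by $1$. In both cases the pair has two further properties.
\begin{enumerate}
\item The marginal $\mu_s$ consists of a bounded density and at most two atoms. If $\cV$ is not closed, it has no atoms.
\item For some $\phi\in\Phi$, the $1$-nearest neighbor rule under $d_\phi$ has target risk $0$ with probability at least $1-2e^{-n/12}$.
\end{enumerate}
\end{theorem}

These problems are easy in most other respects. The source classes are far apart in $\cX$, a few source points suffice once the map is known, and a single target label would determine all the others. The margin fails only in parts of feature space that the target never visits. In BRC's theorems, then, the margin is what makes it possible to \emph{select} the map.

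\section{How Far the Margin Can Be Relaxed}

The difficulty is that a limit of nearly risk-preserving maps need not be risk-preserving. A bound on the margin profile does pass to limits. This suggests choosing the map whose empirical profile obeys a prescribed bound over the widest range of scales.

To treat unlabeled target data at the same time, define a \textbf{score} to be a real function $\kappa(\phi,C_+,C_-,T)$ that is jointly continuous, with the Hausdorff metric on the three sets. We abbreviate it to $\kappa(\phi)$.

\begin{theorem}\label{thm:soft}
Let $\Phi$ be any compact class, $\omega$ any rate, and $\kappa$ any score. There is a learner, using $n$ source points and $n$ unlabeled target points, that is consistent whenever the set $\{\phi\in\cS_\omega(\Phi):\kappa(\phi)>0\}$ is nonempty and all its members transfer. For $\kappa\equiv1$ it uses no target data.
\end{theorem}

Take $\omega=0$. The scores $\kappa\equiv1$ and $\kappa=\rho^\phi-\Lambda\beta^\phi$ give the binary case of Theorems 3 and 5 of \cite{BRC}, with no assumption on the distance dimension. One can equally take a rate that decays like $1/\log\log j$.

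The learner does need to be told a rate, and the next theorem says how much uncertainty about it can be tolerated. Call a set $\Omega$ of rates \textbf{dominated} if there is a rate $\bar\omega$ such that each $\omega\in\Omega$ satisfies $\omega_j\le\bar\omega_j$ for all large $j$.

\begin{theorem}\label{thm:rates}
Let $\Phi$ be a linear class with $\cV$ infinite, and let $\Omega$ be a set of rates. The family of identifiable pairs with $\cS_\omega(\Phi)\ne\emptyset$ for some $\omega\in\Omega$ is learnable if and only if $\Omega$ is dominated. The same holds with unlabeled target data.
\end{theorem}

Thus, for these classes, any family of soft margins that some learner can handle is already handled by Theorem \ref{thm:soft}.

\section{Feature Classes That Need No Margin}

One may instead drop the margin entirely and restrict the class, or ask that the source have a density.

\begin{theorem}\label{thm:classes}
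Let $\Phi$ be a linear class. With or without unlabeled target data:
\begin{enumerate}
\item The family of all identifiable pairs is learnable if and only if $\cV$ is finite.
\item The family of identifiable pairs in which $\mu_s$ has a density is learnable if and only if $\cV$ is closed.
\end{enumerate}
\end{theorem}

For $\cor_{D,K}$ the margin is therefore superfluous. For $\proj_{D,K}$ it can be traded for a density, but allowing two atoms destroys the guarantee. For Example \ref{ex:ball}, even a bounded density is no substitute.

One could hope to get around Theorem \ref{thm:main} with a weaker asymptotic guarantee, such as sending $n$ to infinity first and a regularization parameter to zero afterwards. To cover all such procedures, define an \textbf{infinite-sample rule} to be a Borel function $L(S,x)\in[0,1]$ of an entire sequence $S\sim\Ds^\N$ and a test point. Such a sequence determines $\Ds$ almost surely, and these rules are closed under pointwise limits.

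\begin{theorem}\label{thm:borel}
Let $\Phi$ be a linear class. If $\cV$ is countable, some infinite-sample rule attains risk $R_t^*$ on every identifiable pair. If $\cV$ is uncountable, there is a $\mu_t$ such that every infinite-sample rule has expected target risk at least $\frac12$ on some identifiable pair with this marginal. This pair has $R_s^*=R_t^*=0$, and all its risk-preserving maps have the same kernel.
\end{theorem}

The proof also shows that no consistent estimator exists for the direction of a noiseless binary single-index model in the plane with arbitrary design, even when this direction is unique.

\section{Discussion}

We have shown that the label-free guarantees of \cite{BRC} survive without finite distance dimension and under arbitrarily weak prescribed margins. They do not survive under identifiability alone. An identifiability theorem for an invariant representation therefore needs a separate argument before it yields a learner.

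Theorems \ref{thm:main} and \ref{thm:rates} give failure along a sequence of sample sizes, which is what rules out consistency. They do not assert failure at every large sample size. Our characterizations are also limited to linear classes. Finding the right analogue of the kernel set for nonlinear classes, such as neural networks, remains open.

\appendix

\section{Technical Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:profile}]
Since $\Delta>0$, a classifier is Bayes optimal on the source exactly when it equals $y$ at $\nu_y$-almost every point, for both $y$. Some Borel $h\circ\phi$ does this exactly when the images of $\nu_+$ and $\nu_-$ are singular.

If they are singular, inner regularity gives disjoint compact subsets of $\cZ$ that carry all but $\epsilon$ of the respective images. These sets are a positive distance apart, and their preimages show that $b_j(\phi)\le2\epsilon$ for large $j$. Conversely, any admissible $E_+,E_-$ have disjoint compact images. So the minimum of the two image measures has mass at most $b_j(\phi)$, for every $j$.

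If $\rho^\phi\ge1/j$, then $b_j(\phi)=0$. Otherwise there are nonempty relatively open sets $O_y\subseteq C_y$ with all cross distances below $1/j$. Both have positive mass, and every admissible pair misses one of them entirely. Hence $b_j(\phi)>0$.
\end{proof}

Our learners share a preprocessing step. Relabel each source point by a majority vote of its $\lceil\sqrt n\rceil$ nearest sample points in $\cX$, breaking distance ties by index. Let $\hat C_y$ be the set of points that receive label $y$, $\hat\mu$ the empirical source marginal, and $\hat T$ the unlabeled target sample. If some $\hat C_y$ is empty we predict arbitrarily. We regard samples as initial segments of infinite i.i.d.\ sequences.

\begin{lemma}\label{lem:sets}
Almost surely, $\hat C_y\subseteq C_y$ for all large $n$, $\hat C_y\to C_y$ and $\hat T\to T$ in the Hausdorff metric, and $\hat\mu\to\mu_s$ weakly.
\end{lemma}

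\begin{proof}
Cover the source support by finitely many open balls of radius $d_\cX(C_+,C_-)/3$ centered in it. Almost surely each of them eventually holds $\lceil\sqrt n\rceil$ sample points. When they do, every vote is taken within a single set $C_y$. Conditionally on such a configuration of points, Hoeffding's inequality bounds the probability that some vote errs by $ne^{-\Delta^2\sqrt n/2}$, which is summable. This gives the first claim. The others are the standard facts that an i.i.d.\ sample becomes dense in a compact support, and that its empirical measure converges weakly.
\end{proof}

\begin{lemma}\label{lem:plugin}
Let $\hat\phi_n$ be data-dependent maps from a compact class, and let $h_n(x)$ be a label $y$ minimizing $d_{\hat\phi_n}(x,\hat C_y)$. Suppose that almost surely every limit point of $(\hat\phi_n)$ transfers. Then almost surely $h_n\to g_t$ pointwise on $T$. In particular, this learner is consistent.
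\end{lemma}

\begin{proof}
Suppose that $h_n(x)\ne g_t(x)$ infinitely often for some $x\in T$. Among these $n$, pass to a subsequence with $\hat\phi_n\to\phi$. By Lemma \ref{lem:sets}, $d_{\hat\phi_n}(x,\hat C_y)\to d_\phi(x,C_y)$ for both $y$. This contradicts the strict inequality in the definition of transfer. Consistency follows by dominated convergence.
\end{proof}

\section{Proof of Theorem \ref{thm:soft}}

\subsection{Description of the learning rule}

Let $\Phi_n\subseteq\Phi$ be a finite $n^{-2}$-net. Define $\hat b_j(\phi)$ in the same way as $b_j(\phi)$, with $\hat\mu$, $\hat C_y$ and $1/j-2/n^2$ in place of $\mu_s$, $C_y$ and $1/j$. Put $\hat\kappa(\phi)=\kappa(\phi,\hat C_+,\hat C_-,\hat T)$.

\begin{algorithm}[h]
\caption{Selection of a Feature Map by Its Margin Profile}
\begin{algorithmic}[1]
\For{$\phi\in\Phi_n$}
\State $J_n(\phi)\gets\inf\{J\in\{1,\dots,n\}:\ \hat\kappa(\phi)\ge1/J,\text{ and }\hat b_j(\phi)\le\omega_j+n^{-1/3}\text{ for }J\le j\le n\}$
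\EndFor
\State $\hat\phi_n\gets$ the first minimizer of $J_n$ in $\Phi_n$
\State \textbf{return} $x\mapsto\arg\min_y d_{\hat\phi_n}(x,\hat C_y)$
\end{algorithmic}
\end{algorithm}

\subsection{Proving the theorem}

The score is continuous on a compact space, so Lemma \ref{lem:sets} gives $\sup_\phi|\hat\kappa(\phi)-\kappa(\phi)|\to0$ almost surely. By hypothesis there are $\phi^*$ and $J^*$ with $\kappa(\phi^*)>1/J^*$ and $b_j(\phi^*)\le\omega_j$ for all $j\ge J^*$.

\paragraph{Some map passes the test.} For each $J^*\le j\le n$, fix sets that attain the supremum in $b_j(\phi^*)$ to within $n^{-1/3}/2$. By Hoeffding's inequality, with probability at least $1-ne^{-n^{1/3}/2}$, each of these pairs has empirical mass at least $1-\omega_j-n^{-1/3}$. Under the net point closest to $\phi^*$, the two sets of the $j$th pair remain at distance at least $1/j-2/n^2$. Intersect them with the sample. Lemma \ref{lem:sets} and Borel--Cantelli show that almost surely $J_n(\hat\phi_n)\le J^*$ for all large $n$.

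\paragraph{Limit points transfer.} Suppose that $\hat\phi_n\to\phi$ along a subsequence. Then $\kappa(\phi)\ge1/J^*$. Fix $j\ge J^*$, and let $E_{+,n},E_{-,n}$ attain the supremum in $\hat b_j(\hat\phi_n)$. The nonempty closed subsets of $C_y$ form a compact space. So along a further subsequence, $E_{y,n}$ either converges to a closed set $E_y\subseteq C_y$, or is always empty, in which case we put $E_y=\emptyset$. Uniform convergence gives $d_\phi(E_+,E_-)\ge1/j$.

For each $\epsilon>0$, the closed $\epsilon$-neighborhood of $E_y$ eventually contains $E_{y,n}$. Apply the portmanteau theorem to this neighborhood and let $\epsilon\to0$. This gives $\mu_s(E_y)\ge\limsup\hat\mu(E_{y,n})$, and so $\mu_s(E_+)+\mu_s(E_-)\ge1-\omega_j$. Hence $\phi\in\cS_\omega(\Phi)$, and $\phi$ transfers by hypothesis. Lemma \ref{lem:plugin} completes the proof. \qed

\section{Tools for the Lower Bounds}\label{app:tools}

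We work in a bounded part of $\R^D$, with the understanding that all distributions are finally scaled by one common factor to fit in $\cX$. We write $\B(x,r)$ for a closed ball.

A labeled distribution \textbf{rejects} $U\in\G$ if the images of its two classes under $P_U$ are not mutually singular. By Lemma \ref{lem:profile}, a map with kernel $U$ is risk-preserving exactly when the source does not reject $U$. We say that $U$ \textbf{separates} the distribution if $P_U$ sends the supports of its classes to disjoint sets. For a source, this says that maps with kernel $U$ have a margin. We use three simple facts.
\begin{itemize}
\item A mixture rejects every subspace that one of its components rejects.
\item If the classes are uniform on open sets $O_+$ and $O_-$, then every $U$ meeting the difference set $O_--O_+$ is rejected. Indeed, both images then have positive density on the nonempty open set $P_UO_+\cap P_UO_-$. These $U$ form an open subset of $\G$.
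\item By compactness of the supports, the separating subspaces form an open set.
\end{itemize}

\subsection{Two targets with opposite labels}

Fix distinct $V,W\in\G$, and unit vectors $v\in V\setminus W$, $w\in W\setminus V$ and $u\notin V\cup W$. Put
\[
r=\tfrac1{10}\min(|P_Wv|,|P_Vw|),\qquad c=\tfrac12\min(|P_Vu|,|P_Wu|).
\]
Let $N_+$ and $N_-$ be the open balls in $\G$ of radius $\min(r,c)$ about $V$ and $W$. They are disjoint and have diameter at most $1/5$. For $U\in N_+$,
\begin{equation}\label{eq:frame}
|P_Uv|<r,\qquad |P_Uw|>9r,\qquad |P_Uu|>c.
\end{equation}
For $U\in N_-$ the same holds with $v$ and $w$ exchanged.

A \textbf{module} is a labeled distribution on $\B(0,2)$ whose classes have disjoint supports. Placing it at \textbf{site} $m\in\{1,\dots,5\}$ means translating it by $5mu/c$. For $U\in N_+\cup N_-$, the images of different sites under $P_U$ are at distance at least $1$. For such $U$, rejection and separation can therefore be checked one site at a time.

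The \textbf{anchor} is the module with two equally likely classes, uniform on $\B(v,2r)$ with label $+$ and on $\B(w,2r)$ with label $-$. An \textbf{anchored source} is a mixture, with positive weights, of the anchor at site 1, the anchor with its labels reversed at site 2, and at most one module at each other site. It is noiseless and separated in $\cX$. Every $U\in N_+\cup N_-$ separates both anchors.

Let $T_1,T_2$ be copies of $\B(0,r)$ at sites 1 and 2, and let $\mu_t$ be uniform on their union. The target $\Dt^y$ labels $T_1$ by $y$ and $T_2$ by $-y$. Every classifier $h$ satisfies
\begin{equation}\label{eq:flip}
R(h,\Dt^+)+R(h,\Dt^-)=1 .
\end{equation}

\begin{lemma}\label{lem:anchor}
Let $\cD$ be an anchored source that rejects every $U\notin N_+\cup N_-$. Suppose that the unrejected members of $\cV$ form a nonempty subset of $N_y$. Then $(\cD,\Dt^y)$ is identifiable. If some member of $\cV$ separates $\cD$, the pair also satisfies \eqref{eq:BRC}. For $U\in N_y$, the $1$-nearest neighbor rule under $P_U$ is correct on all of $T$ once the sample meets two particular anchor balls.
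\end{lemma}

\begin{proof}
Let $\phi\in\Phi$ be risk-preserving. No $U\in\G$ contained in its kernel is rejected, since $\phi$ factors through $P_U$. If $\phi$ had rank below $K$, these $U$ would form a connected set of diameter $1$, which cannot lie in $N_+\cup N_-$. So its kernel is some $U\in\cV\cap N_y$.

By \eqref{eq:frame}, $P_UT_1$ lies inside the image of the ball labeled $y$ at site 1. It is at distance more than $6r$ from the image of the other ball there, and at least $1$ from the images of the other sites. The same holds for $T_2$ with label $-y$. Thus $\phi$ sends each target point into the image of its own class and outside the image of the other, so $\phi$ transfers and $\beta^\phi=0$. If $\phi$ has a margin, it therefore contracts and Bayes-unifies.

For the last claim, the same estimates hold for every $U\in N_y$. Each point of $P_UT_m$ is within $4r$ of every point in the image of the correctly labeled ball at site $m$, and $4r<\min(6r,1)$.
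\end{proof}

\subsection{Rejecting all subspaces outside a prescribed set}

Call a nonempty compact set $\Theta\subseteq\G$ \textbf{thin} if, for every $\epsilon>0$, there is $\ell>0$ such that $\Theta$ is covered by at most $\epsilon/\ell$ sets of diameter at most $\ell$. This forces $\ell\le\epsilon$. Finite sets are thin. Let $O=\{x:1<|x|<2\}$, and let $\lambda_U$ be the uniform distribution on $U\cap O$.

\begin{lemma}\label{lem:screen}
Let $\Theta\subseteq N_+\cup N_-$ be thin. There is a nonempty open set $A\subseteq\B(0,1/2)$ such that, for every closed $F\subseteq\Theta$, the set
\[
B_F=O\setminus\bigcup_{U'\in F}(\overline A+U')
\]
is open and nonempty, and the following hold.
\begin{enumerate}
\item If $U\in F$, then $P_U\overline A$ and $P_UB_F$ are disjoint.
\item If $U\in\G\setminus F$, then $U$ meets $B_F-A$.
\end{enumerate}
\end{lemma}

\begin{proof}
If a linear map $P$ is nonzero on $U$, then $\{x\in U:|Px-z|\le s\}$ lies in a slab of width $2s/\|P|_U\|$. So there is a constant $c_0$, depending only on $D-K$, with
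\begin{equation}\label{eq:slab}
\lambda_U\{x:|Px-z|\le s\}\le c_0s/\|P|_U\| .
\end{equation}

For $j\ge1$ put $a_j=2^{-j-1}u$. Choose $0<\epsilon_j\le c|a_j|/8$ with $16c_0\epsilon_j/(c|a_j|)\le2^{-j-1}$. Thinness gives $\ell_j\le\epsilon_j$ and an $\ell_j$-net $\Theta_j\subseteq\Theta$ of size at most $\epsilon_j/\ell_j$. Let $A$ be the union of the interiors of the balls $\B(a_j,\ell_j)$. Then $\overline A$ consists of these closed balls and the origin. Since $\overline A$ and $F$ are compact, $B_F$ is open. Part 1 holds by definition.

Now fix $U\notin F$. We show that the sets removed from $O$ have total $\lambda_U$-measure at most $1/2$.

\emph{The balls.} Suppose $x\in U\cap O$ lies in $\B(a_j,\ell_j)+U'$ for some $U'\in\Theta$. As $|x-a_j|\le3$, some $U''\in\Theta_j$ satisfies
\begin{equation}\label{eq:near}
|P_{U''}(x-a_j)|\le4\ell_j .
\end{equation}
Then $|P_{U''}x|\ge c|a_j|-4\ell_j\ge c|a_j|/2$, so $\|P_{U''}|_U\|\ge c|a_j|/4$. Hence, for each $U''\in\Theta_j$, the set of $x\in U\cap O$ satisfying \eqref{eq:near} is either empty or, by \eqref{eq:slab}, of measure at most $16c_0\ell_j/(c|a_j|)$. Summing over $\Theta_j$ and then over $j$ gives at most $1/2$.

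\emph{The origin.} Assume $F\ne\emptyset$. By compactness, $\gamma=\min_{U'\in F}\|P_{U'}|_U\|$ is positive. Given $\epsilon>0$, thinness gives an $\ell$-net of $F$, contained in $F$, of size at most $\epsilon/\ell$. Every $x\in O\cap\bigcup_{U'\in F}U'$ has $|P_{U''}x|\le2\ell$ for some $U''$ in this net. By \eqref{eq:slab}, these $x$ have $\lambda_U$-measure at most $2c_0\epsilon/\gamma$. As $\epsilon$ is arbitrary, the measure is zero.

So there is a point $x\in U\cap B_F$. Since $B_F$ is open, $x+a_j\in B_F$ for large $j$, and hence $x\in B_F-A$. Finally, a subspace containing $u$ is not in $\Theta$, and applying the above to it shows that $B_F\ne\emptyset$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:rates}}

If $\Omega$ is dominated by $\bar\omega$, apply Theorem \ref{thm:soft} with this rate and $\kappa\equiv1$. The set $\cS_{\bar\omega}(\Phi)$ is nonempty, and its members are risk-preserving, so they transfer. This proves one direction of Theorem \ref{thm:rates}.

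From now on, suppose that $\Omega$ is not dominated. We prove the conclusions of Theorem \ref{thm:main} for a pair that also has $\cS_\omega(\Phi)\ne\emptyset$ for some $\omega\in\Omega$. This gives both theorems, since the set of all rates is not dominated.

Choose an accumulation point $W$ of $\cV$, taking $W\notin\cV$ if $\cV$ is not closed. Choose $W_m\in\cV\setminus\{W\}$ with $W_m\to W$. Choose $V\in\cV\setminus\{W\}$ and a map $\phi_0\in\Phi$ with kernel $V$. We use the notation of Appendix \ref{app:tools} for these $V$ and $W$. This fixes $\mu_t$.

\subsection{The components of the source}

\paragraph{Atoms (site 3).} If $W\in\cV$, choose a unit vector $p\in W\setminus(V\cup\bigcup_mW_m)$. It exists because $W$ is not a countable union of proper subspaces. Take the module with a $+$ atom at $0$ and a $-$ atom at $p$. It rejects $W$, and is separated by $V$ and by every $W_m$. If $W\notin\cV$, leave this site empty. Let $\cD_\emptyset$ be the equal mixture of the modules at sites 1, 2 and (if present) 3.

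\paragraph{Twins and combs (site 4).} Choose disjoint closed $K$-dimensional cubes $Q_1,Q_2,\dots$ in $V^\perp\cap\B(0,r)$. Let $\xi$ be uniform on $V\cap\B(0,r)$, independent of $(Z,Y)$, and set
\[
X=Z+\xi\ \text{ if }Y=+,\qquad X=Z+\xi+v\ \text{ if }Y=-.
\]
In the \textbf{twin} $\cT_k$, the point $Z$ is uniform on $Q_k$ and $Y$ is an independent fair sign. Its classes are uniform on an open set and on the translate of that set by $v$. So $\cT_k$ rejects an open neighborhood $H_k$ of $V$.

For a \textbf{comb} on $Q_k$, split $Q_k$ into $q^K$ equal cells, where $q\ge2$. Shrink each cell about its center by the factor $1-1/q$, and give it a sign. Now let $Z$ be uniform on the shrunken cells, and let $Y$ be the sign of its cell. Since $P_VX=Z$, any finite mixture of combs on different cubes is separated by $V$.

All twins and combs have their $+$ class in $\B(0,2r)$ and their $-$ class in $\B(v,2r)$. So any mixture of them is a module, and by \eqref{eq:frame} it is separated by every $U\in N_-$.

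\paragraph{Screens (site 5).} Apply Lemma \ref{lem:screen} with $\Theta=F=\{V,W\}$. Write $B_F$ as an increasing union of nonempty open sets $B_k$ whose closures lie in $B_F$. The compact set $\G\setminus(H_k\cup N_-)$ misses $F$. After passing to a subsequence of the sets $B_k$, we may therefore assume that each of its members meets $B_k-A$.

Let $\cA_k$ have equally likely classes, uniform on $A$ with label $+$ and on $B_k$ with label $-$. It rejects every $U\notin H_k\cup N_-$. Each $U\notin\{V,W\}$ is rejected by some $\cA_k$. Any mixture of the $\cA_k$ is a module, and any finite mixture is separated by both $V$ and $W$.

\subsection{Decoys}

A \textbf{decoy} is a mixture, with positive weights, of $\cD_\emptyset$, the screens $\cA_1,\dots,\cA_k$, one comb on each of $Q_1,\dots,Q_{k-1}$, and the twin $\cT_k$. We require that $\cD_\emptyset$ have weight at least $1/2$.

A decoy $\cD'$ rejects every $U\notin N_-$, through either $\cT_k$ or $\cA_k$. It is separated by $W_m$ for all large $m$, because separation at site 5 is an open condition. By Lemma \ref{lem:anchor}, the pair $(\cD',\Dt^-)$ is identifiable and satisfies \eqref{eq:BRC}. It has $\cS_\omega(\Phi)\ne\emptyset$ for every rate $\omega$. It also has properties 1 and 2 of Theorem \ref{thm:main}, the latter because each anchor ball has mass at least $1/12$.

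Fix a learner and write $e_n(\cD)=\E_{S\sim\cD^n}R(L_n(S),\Dt^+)$. This is the expectation of a $[0,1]$-valued function of $S$. By \eqref{eq:flip}, the learner's expected error on a decoy pair is $1-e_n(\cD')$. If some decoy has $\limsup e_n(\cD')<1/2$, that decoy already gives the bound $\frac12$. We may thus assume that
\begin{equation}\label{eq:alpha}
\limsup_n e_n(\cD')\ge\alpha\quad\text{for every decoy }\cD',
\end{equation}
with $\alpha=1/2$. If the learner is consistent on the identifiable pairs satisfying \eqref{eq:BRC}, then \eqref{eq:alpha} holds with $\alpha=1$. It remains to build a suitable pair $(\cD_\infty,\Dt^+)$ with $\limsup e_n(\cD_\infty)\ge\alpha$.

\begin{lemma}\label{lem:comb}
Let $\cD'$ be a decoy, $n\ge1$ and $\epsilon>0$. Its twin can be replaced by a comb on the same cube so that the resulting source $\cD$ satisfies $e_n(\cD)\ge e_n(\cD')-\epsilon$. This source is separated by $V$.
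\end{lemma}

\begin{proof}
Give the $q^K$ cells independent fair signs. Couple samples from the two sources so that they use the same mixture components, cells and values of $\xi$. Each position within a cell can be made to agree with probability $(1-1/q)^K\ge1-K/q$. If no cell is drawn twice, the labels drawn from the comb are independent fair signs, and can be matched to those drawn from the twin. The samples therefore differ with probability at most $nK/q+n^2q^{-K}$, which is below $\epsilon$ for large $q$. The inequality then holds on average over the signs, and so for some choice of them. Separation by $V$ holds at each site.
\end{proof}

\subsection{Building the hard source}

We define a countable tree of finite integer sequences $\pi$. Each carries a source $\cD_\pi$ and a sample size $n_\pi$. The root carries $\cD_\emptyset$ and $n_\emptyset=1$. Let $M_k$ bound the densities of $\cA_k$ and of all combs on $Q_k$. It is finite because $(1-1/q)^K\ge2^{-K}$.

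Given $\pi=(i_1,\dots,i_{k-1})$, with the convention $i_0=1$, call an integer $i$ \textbf{legal} if
\begin{equation}\label{eq:legal}
i>i_{k-1},\qquad 2^{-i}M_k\le2^{-k},\qquad 2^{1-i}n_\pi\le1/k .
\end{equation}
The legal integers form a tail of $\N$. For each of them, form the decoy
\[
\cD'=(1-2^{-i})\,\cD_\pi+2^{-i-1}(\cA_k+\cT_k).
\]
Its weight on $\cD_\emptyset$ is at least $1-\sum_{l\ge2}2^{-l}=1/2$, as required. By \eqref{eq:alpha}, choose $n_{\pi i}\ge k$ with $e_{n_{\pi i}}(\cD')\ge\alpha-1/k$. By Lemma \ref{lem:comb}, replace the twin by a comb to obtain $\cD_{\pi i}$ with
\begin{equation}\label{eq:fooled}
e_{n_{\pi i}}(\cD_{\pi i})\ge\alpha-2/k .
\end{equation}
Finally, choose integers $j_{\pi i}\ge k$, strictly increasing in $i$, such that $\phi_0$ has margin at least $1/j_{\pi i}$ on $\cD_{\pi i}$.

Call a legal $i$ \textbf{affordable} at $\pi$ for a rate $\omega$ if $2^{1-i}\le\omega_{j_{\pi i}}$.

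\begin{lemma}\label{lem:afford}
Some $\omega\in\Omega$ has an affordable integer at every node of the tree.
\end{lemma}

\begin{proof}
For each node $\pi$ define a rate $\omega^\pi$. It equals $2^{1-i}$ on the range $j_{\pi i}\le j<j_{\pi(i+1)}$ for each legal $i$, and equals $1$ before the first such range. If $\omega$ has no affordable integer at $\pi$, then $\omega_j\le\omega_{j_{\pi i}}<\omega_j^\pi$ on each range. So $\omega^\pi$ eventually dominates $\omega$.

List the rates $\omega^\pi$ as $\omega^1,\omega^2,\dots$, and put $\bar\omega_j=\sup_m\min(\omega^m_j,1/m)$. This is a rate, and it eventually dominates each $\omega^m$. Since $\Omega$ is not dominated, some $\omega\in\Omega$ is not eventually dominated by $\bar\omega$. This $\omega$ has the stated property.
\end{proof}

Fix this $\omega$, and follow affordable integers $i_1,i_2,\dots$ from the root. Write $\cD_k,n_k,j_k$ for the objects attached to $(i_1,\dots,i_k)$. The sources $\cD_k$ converge in total variation to an anchored source $\cD_\infty$. Since $\sum_{l>k}2^{-i_l}\le2^{1-i_{k+1}}$, we have the inequality of measures
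\begin{equation}\label{eq:limit}
\cD_\infty\ge(1-2^{1-i_{k+1}})\,\cD_k .
\end{equation}

\paragraph{The map $\phi_0$ has soft margin $\omega$.} Given $j\ge j_1$, let $k\ge1$ be least with $j_{k+1}>j$. Then $j_k\le j$, so the supports of the classes of $\cD_k$ are admissible in the definition of $b_j(\phi_0)$ for $\cD_\infty$. By \eqref{eq:limit} and affordability,
\[
b_j(\phi_0)\le2^{1-i_{k+1}}\le\omega_{j_{k+1}}\le\omega_j .
\]

\paragraph{The pair is identifiable.} By the last bound and Lemma \ref{lem:profile}, $\cD_\infty$ does not reject $V$. It contains every screen, so it rejects every $U\notin\{V,W\}$. The subspace $W$ is either rejected by the atoms or absent from $\cV$. Lemma \ref{lem:anchor} now shows that $(\cD_\infty,\Dt^+)$ is identifiable. Property 1 of Theorem \ref{thm:main} follows from the second condition in \eqref{eq:legal}. Property 2 holds because each anchor ball still has mass at least $1/12$.

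\paragraph{The learner fails.} By \eqref{eq:limit} and \eqref{eq:legal}, the laws of $n_k$ samples from $\cD_\infty$ and from $\cD_k$ differ in total variation by at most $n_k2^{1-i_{k+1}}\le1/k$. With \eqref{eq:fooled}, this gives $e_{n_k}(\cD_\infty)\ge\alpha-3/k$. Since $n_k\to\infty$, both theorems follow. \qed

\section{Proof of Theorem \ref{thm:classes}}\label{app:classes}

Both negative statements follow from Theorem \ref{thm:main}, since a set that is not closed is infinite.

Let $R^*(U)$ be the Bayes risk of $(P_UX,Y)$ under $\Ds$. Every member of $\Phi$ factors through some $P_U$ with $U\in\cV$, and each such $P_U$ induces a multiple of some $d_\phi$. So in an identifiable pair, $R^*$ attains the value $R_s^*$ on $\cV$, and $P_U$ transfers for every minimizer $U\in\cV$. By Lemma \ref{lem:plugin}, it suffices to find $\hat U_n\in\cV$ whose limit points are almost surely such minimizers.

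\paragraph{Finite $\cV$.} Train a histogram rule on the projection of half the sample, and let $\hat R_n(U)$ be its error on the other half. Cubic histogram rules with side $h_n\to0$ and $nh_n^K\to\infty$ are strongly consistent for every distribution \cite[Chapter 9]{DGL}. With Hoeffding's inequality, this gives $\hat R_n(U)\to R^*(U)$ almost surely for each fixed $U$. Let $\hat U_n$ minimize $\hat R_n$ over $\cV$.

\paragraph{Closed $\cV$ and a density.} Let $f_y$ be the density of the measure $\Pr[X\in\cdot\,,Y=y]$. Then $R^*(U)$ is the mass of the minimum of the images of $f_+$ and $f_-$ under $P_U$. Replacing $f_y$ by $f_y'$ changes this quantity by at most $\sum_y\|f_y-f_y'\|_1$, uniformly in $U$.

This has two consequences. First, $R^*$ is continuous. Indeed, if $U_m\to U$, there are rotations tending to the identity that carry $U_m$ to $U$, and rotations act continuously on $L^1$. Second, histogram density estimates with $h_n\to0$ and $nh_n^D\to\infty$ converge almost surely in $L^1$ for every density \cite[Chapter 3]{DG}. So the resulting plug-in estimates converge to $R^*$ uniformly on $\G$. Let $\hat U_n$ minimize the plug-in estimate over a finite $1/n$-net of $\cV$. Its limit points lie in $\cV$, which is closed, and they minimize $R^*$ there. \qed

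\section{Proof of Theorem \ref{thm:borel}}

Suppose that $\cV$ is countable. With $\hat R_n$ as in Appendix \ref{app:classes}, almost surely $\limsup_n\hat R_n(U)=R^*(U)$ for all $U\in\cV$ at once. Select the first minimizer $U$ in a fixed enumeration, with an arbitrary default if there is none. Apply Lemma \ref{lem:plugin} to the constant sequence $P_U$, and predict $+$ at $x$ if $h_n(x)=+$ for all large $n$. This rule is Borel and agrees with $g_t$ on $T$ almost surely.

Now suppose that $\cV$ is uncountable.

\paragraph{A Cantor set of kernels.} The kernels of those maps in $\Phi$ whose $K$th singular value is at least $1/m$ form a compact set, and $\cV$ is the union of these sets. One of them is uncountable, so $\cV$ contains a nonempty perfect compact set. Choose distinct $V,W$ in it, and adopt the notation of Appendix \ref{app:tools}. By repeatedly splitting small balls, we find Cantor sets $\Theta_y\subseteq\cV\cap N_y$ whose $2^m$ pieces at level $m$ have diameter at most $4^{-m}$. Then $\Theta=\Theta_+\cup\Theta_-$ is thin.

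Identify each $\Theta_y$ with $\{0,1\}^\N$, and remove the sequences with finitely many ones. What remains is a set $I_y$ homeomorphic to $\N^\N$. List the removed points of both sets as $U_1,U_2,\dots$.

\paragraph{A Borel family of sources.} List the clopen subsets of $\Theta$ as $G_1,G_2,\dots$, each infinitely often. For $\tau\in\{0,1\}^\N$ put $F_\tau=\Theta\setminus\bigcup_{i:\tau_i=1}G_i$. Let $\cD_\tau$ be the equal mixture of the two anchors and the following two modules, each with equally likely classes.
\begin{itemize}
\item At site 3, the $+$ class is an atom at $0$ and the $-$ class has law $\sum_m2^{-m}\lambda_{U_m}$. The image of $\lambda_{U_m}$ under $P_U$ has an atom at $0$ exactly when $U=U_m$. So this module rejects exactly the subspaces $U_m$.
\item At site 4, the classes are uniform on the sets $A$ and $B_{F_\tau}$ of Lemma \ref{lem:screen}. This module rejects exactly the subspaces outside $F_\tau$.
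\end{itemize}
The set of subspaces that $\cD_\tau$ does not reject is thus $F_\tau\cap(I_+\cup I_-)$. Say that $\tau$ has \textbf{type $y$} if this set is a single point of $I_y$. In that case $(\cD_\tau,\Dt^y)$ is identifiable by Lemma \ref{lem:anchor}, and its risk-preserving maps share one kernel.

The set $\{(\tau,U):U\in F_\tau\}$ is closed, and $\Theta$ and $\overline A$ are compact. It follows that $\{(\tau,x):x\in B_{F_\tau}\}$ is open. So the density at site 4 is jointly Borel in $(\tau,x)$, and the expectation of any bounded Borel function under $\cD_\tau^\N$ is Borel in $\tau$.

Suppose that an infinite-sample rule $L$ has expected risk below $1/2$ on $(\cD_\tau,\Dt^y)$ whenever $\tau$ has type $y$. By \eqref{eq:flip}, the Borel set
\[
E=\big\{\tau:\ \E_{S\sim\cD_\tau^\N}R(L(S),\Dt^+)<1/2\big\}
\]
contains every $\tau$ of type $+$ and none of type $-$. We show that no Borel set can do this.

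\paragraph{The types cannot be separated.} Let $H_+\subseteq\{0,1\}^\N$ be any Borel set, and let $H_-$ be its complement. Every Borel subset of a Polish space is the image of a closed subset of $\N^\N$ under a continuous bijection \cite[Theorem 13.7]{Kechris}. So there are relatively closed sets $Z_y\subseteq I_y$ and continuous bijections $f_y:Z_y\to H_y$. Let $\Gamma$ be the closure, in $\{0,1\}^\N\times\Theta$, of
\[
\{(f_y(U),U):\ y\in\{+,-\},\ U\in Z_y\}.
\]
Taking the closure adds no point whose second coordinate is in $I_+\cup I_-$. Hence, for $z\in H_y$, the section $\Gamma_z$ meets $I_+\cup I_-$ in the single point $f_y^{-1}(z)$.

Set $\tau_i(z)=1$ if $\Gamma$ contains no point $(z',U)$ with $U\in G_i$ and with $z'$ agreeing with $z$ in its first $i$ bits. Otherwise set $\tau_i(z)=0$. The map $z\mapsto\tau(z)$ is continuous. Since $\Gamma$ is closed and each clopen set is listed infinitely often, $F_{\tau(z)}=\Gamma_z$. So $\tau(z)$ has type $y$ for $z\in H_y$, and $H_+=\{z:\tau(z)\in E\}$.

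Every Borel subset of $\{0,1\}^\N$ is therefore a continuous preimage of $E$. But $E$ belongs to some level $\boldsymbol\Sigma^0_\zeta$ of the Borel hierarchy. Each level is closed under continuous preimages, and none contains all Borel subsets of $\{0,1\}^\N$ \cite[Theorem 22.4]{Kechris}. This contradiction proves the theorem. \qed

\medskip
For the claim about single-index models, take $\Phi=\proj_{2,1}$. If $\hat U_n$ estimated the unique unrejected kernel consistently in probability, then the Borel set $\{\tau:\Pr_{\cD_\tau^n}[\hat U_n\in N_+]\to1\}$ would separate the two types.

\end{document}
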